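\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A short proof of the conversion rate for asymmetric distinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Wilde, and independently Buscemi, Sutter, and Tomamichel, determined
the optimal rate at which copies of one pair of finite-dimensional quantum
states can be converted into copies of another, with an error allowed in the
first state only. The rate is the ratio of the two quantum relative entropies,
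whenever that ratio is defined, and the strong converse holds. This paper gives
a short, self-contained proof, including infinite relative entropies and the
exponential convergence of the error. The proof moves the first state of each
tensor-power pair by an exponentially small amount, so that its unsmoothed min-
and max-relative entropies per copy nearly coincide. Achievability and the
strong converse then take a few lines each. The only asymptotic input is the
classical law of large numbers, in Hoeffding's form for the exponential
statements. We use neither the quantum Stein's lemma nor the quantum asymptotic
equipartition property, and no smooth entropy or R\'enyi interpolation appears.
\end{abstract}

\maketitle

\section{Introduction}

Repeating an experiment makes two hypotheses easier to tell apart, and
processing the data never does. One can therefore ask how many repetitions of
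one experiment can be simulated from $n$ repetitions of another, by someone who
does not know which hypothesis is true.

For some pairs $(p,q)$ of probability distributions, such questions are easy.
Suppose that $p$ is $q$ conditioned on an event of $q$-probability $2^{-k}$.
All the evidence in a sample is then contained in whether the event occurred.
Such a pair can simulate another of the same kind, without error, exactly when
its value of $k$ is at least as large. A general pair comes close to this form
after many repetitions. Indeed, condition $p^{\otimes n}$ on the event that the
log-likelihood ratio per sample is near the relative entropy $D(p\Vert q)$.
This hardly changes the distribution, and on its support the result equals
$2^{nD(p\Vert q)}q^{\otimes n}$ up to a factor with a small exponential rate.

The quantum version of the question, posed by Matsumoto \cite{Mat10}, is the
central problem of the resource theory of asymmetric distinguishability of Wang
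and Wilde \cite{WW19}. The objects are \textit{boxes}, meaning ordered pairs
$(\rho,\sigma)$ of quantum states. One seeks a channel that maps
$\sigma^{\otimes n}$ exactly to $\omega^{\otimes m}$ and $\rho^{\otimes n}$
approximately to $\tau^{\otimes m}$. The optimal limiting value of $m/n$ is
$D(\rho\Vert\sigma)/D(\tau\Vert\omega)$ \cite{WW19,BST19}. Non-commuting states
have no likelihood ratio on which to condition, and the proofs in these
references rest on the theory of smooth and R\'enyi relative entropies. Here we
show that the classical reasoning nevertheless carries over, with the event
replaced by a product of two projections.

\section{Main results}

Our goal is a simpler proof of the asymptotic box transformation theorem of
\cite{WW19}. For finite-dimensional systems, it has three steps:

\begin{enumerate}
\item The unsmoothed min- and max-relative entropies give a sufficient
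condition for an exact box transformation, and also a lower bound on the error
of any transformation (Lemma~\ref{lem:exact}).

\item A \textit{single} state, exponentially close to $\rho^{\otimes n}$, has
both of these entropies close to $D(\rho\Vert\sigma)$ per copy, relative to
$\sigma^{\otimes n}$ (Lemma~\ref{lem:flat}).

\item After this state is substituted in the source box, and its counterpart
in the target box, the two halves of the first step meet at the same rate
(Theorem~\ref{thm:main}).
\end{enumerate}

Section~\ref{sec:theory} gives the statements, and
Appendices~\ref{app:background}--\ref{app:asymptotic} contain the whole proof.
Appendix~\ref{app:infinite} is not needed for it. There we adapt the second
step to obtain the rate and the strong converse on separable Hilbert spaces,
when both relative entropies are finite and that of the target is positive.

Achievability and a weak converse go back to \cite[Theorem~2.7]{Mat10}. The
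proof of the full theorem in \cite{WW19} uses the Petz and sandwiched R\'enyi
relative entropies, a one-shot hypothesis testing bound, a minimax argument for
the smooth max-relative entropy, R\'enyi data processing, and a
pseudo-continuity inequality. The proof in \cite{BST19} imports three one-shot
inequalities among smooth and R\'enyi relative entropies.

The most elementary alternative that we know of combines two separate theorems.
One is the quantum Stein's lemma \cite{HP91,ON00}, as proved with typical
projections by Bjelakovi\'c and Siegmund-Schultze \cite{BS03}. The other is the
equipartition property of the smooth max-relative entropy \cite{TCR09}, as
proved with the same projections in \cite[Lecture~4]{Wat21}, where the argument
is credited to Kashyap, Nayak, and Saks. Sagawa \textit{et al.}\ \cite{SFK19}
follow a related route for ergodic states. This combination constructs a test
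for distillation and a smoothed state for dilution, proves an approximation
estimate for each, and joins them through the one-shot theory of approximate
transformations. The present proof has one construction and one approximation
estimate. Its test is the support of the constructed state, which that state
passes with certainty, so that the unsmoothed one-shot theory suffices.

The ingredients should be credited as follows. The two projections are those of
\cite{BS03}, and compressing $\rho^{\otimes n}$ with them to bound the
max-relative entropy is known \cite{Wat21}. Our rank count parallels the
Type~II error estimate in \cite{BS03}, and a subspace on which both states are
nearly uniform appears in \cite[Theorem~2.2]{BS04}. Lemma~\ref{lem:exact} is
standard. Its channel composes the exact distillation and dilution channels of
\cite{WW19} (see also \cite{Mat10} and \cite[Corollary~3.2]{BST19}). What we
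contribute is the observation that the compressed state also has a large
\textit{unsmoothed} min-relative entropy, and the resulting reduction of the
entire theorem to Lemma~\ref{lem:exact}. None of the results just cited is
assumed below.

\section{Box transformations}
\label{sec:theory}

Hilbert spaces are finite-dimensional except in Appendix~\ref{app:infinite},
logarithms are binary, and $2^{-\infty}:=0$. We write $\Pi_{\rho}$ for the
projection onto the support of $\rho$. The quantum relative entropy and the
min- and max-relative entropies \cite{Dat09} of a box $(\rho,\sigma)$ are
\begin{align}
D(\rho\Vert\sigma) &:= \Tr[\rho(\log\rho-\log\sigma)],\\
D_{\min}(\rho\Vert\sigma) &:= -\log\Tr[\Pi_{\rho}\sigma],\\
D_{\max}(\rho\Vert\sigma) &:= \min\{\lambda\geq0:\rho\leq2^{\lambda}\sigma\}.
\end{align}
The first and the last are set to $\infty$ when
$\supp(\rho)\not\subseteq\supp(\sigma)$. The error of transforming
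$(\rho,\sigma)$ into $(\tau,\omega)$ is
\begin{equation}
\varepsilon((\rho,\sigma)\to(\tau,\omega))
:=\inf_{\mathcal{N}:\ \mathcal{N}(\sigma)=\omega}
\tfrac12\left\Vert \mathcal{N}(\rho)-\tau\right\Vert_{1},
\label{eq:error}
\end{equation}
where $\mathcal{N}$ ranges over quantum channels. The constraint can always be
met, for instance by the channel with constant output $\omega$.

\subsection{One-shot box transformations}

A box can be produced exactly if its max-relative entropy is at most the
min-relative entropy of the source. With the two entropies exchanged, one gets
an obstruction. Both statements are proved in Appendix~\ref{app:exact}.

\begin{lemma}
\label{lem:exact}
Let $(\rho,\sigma)$ and $(\tau,\omega)$ be boxes.
\begin{enumerate}
\item[(a)] If $D_{\min}(\rho\Vert\sigma)\geq D_{\max}(\tau\Vert\omega)$, with
infinite values allowed, then $\varepsilon((\rho,\sigma)\to(\tau,\omega))=0$.
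\item[(b)] If $D_{\max}(\rho\Vert\sigma)<\infty$, then
$\varepsilon((\rho,\sigma)\to(\tau,\omega))
\geq1-2^{D_{\max}(\rho\Vert\sigma)-D_{\min}(\tau\Vert\omega)}$.
\end{enumerate}
\end{lemma}

\subsection{Nearly flat boxes}

Call a box \textit{flat} if its min- and max-relative entropies agree. For flat
boxes, the two parts of Lemma~\ref{lem:exact} have the same threshold. In
general there is a gap between the two entropies, and it grows linearly under
tensor powers. This is the irreversibility of exact transformations noted in
\cite{WW19}. The next lemma, proved in Appendix~\ref{app:flat}, removes almost
all of the gap by a small change in the first state.

\begin{lemma}
\label{lem:flat}
Let $(\rho,\sigma)$ be a finite-dimensional box, let
$D:=D(\rho\Vert\sigma)\in[0,\infty]$, and let $\delta>0$. There exists $c>0$
such that, for all sufficiently large $n$, some state $\rho_{n}$ satisfies
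\begin{align}
\tfrac12\left\Vert \rho_{n}-\rho^{\otimes n}\right\Vert_{1} &\leq2^{-cn},
\label{eq:close}\\
D_{\min}(\rho_{n}\Vert\sigma^{\otimes n}) &\geq n(D-\delta),
\label{eq:dmin}\\
D_{\max}(\rho_{n}\Vert\sigma^{\otimes n}) &\leq n(D+\delta).
\label{eq:dmax}
\end{align}
\end{lemma}

The state is proportional to $QP\rho^{\otimes n}Q$, where $P$ and $Q$ select
the eigenvalues of $\rho^{\otimes n}$ and of $\sigma^{\otimes n}$ that are
typical when $\rho^{\otimes n}$ is prepared. It is supported in the range of
$Q$, where $\sigma^{\otimes n}$ is a multiple of the identity up to a factor
with a small exponential rate. A bound on its rank then gives \eqref{eq:dmin},
and a bound on its largest eigenvalue gives \eqref{eq:dmax}.

\subsection{Asymptotic box transformations}

Fix boxes $(\rho,\sigma)$ and $(\tau,\omega)$, and abbreviate
\begin{equation}
D_{\mathrm{in}}:=D(\rho\Vert\sigma),\qquad
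D_{\mathrm{out}}:=D(\tau\Vert\omega),\qquad
\varepsilon_{n,m}:=\varepsilon((\rho^{\otimes n},\sigma^{\otimes n})
\to(\tau^{\otimes m},\omega^{\otimes m})).
\end{equation}
We use the rates defined in \cite{WW19}. A number $s\geq0$ is an
\textit{achievable rate} if $\varepsilon_{n,\lceil rn\rceil}\to0$ for every
$0<r<s$. It is a \textit{strong converse rate} if
$\varepsilon_{n,\lceil rn\rceil}\to1$ for every $r>s$. Let $R$ be the supremum
of the former and $\widetilde{R}$ the infimum of the latter, with
$\inf\emptyset=\infty$. The theorem shows that the choice of rounding is
immaterial.

\begin{theorem}[\cite{WW19,BST19}]
\label{thm:main}
Let $(\rho,\sigma)$ and $(\tau,\omega)$ be finite-dimensional boxes whose
relative entropies are not both zero and not both infinite. Then
\begin{equation}
R=\widetilde{R}=\frac{D(\rho\Vert\sigma)}{D(\tau\Vert\omega)}\in[0,\infty].
\label{eq:main}
\end{equation}
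More precisely, let $m=m(n)$ be positive integers with $m/n\to r\in(0,\infty)$.
Then $\varepsilon_{n,m}$ tends to zero exponentially fast in $n$ if $r$ is
below this ratio, and to one exponentially fast if $r$ is above it.
\end{theorem}

No assumption on supports is made. The ratio is read as $0$ when
$D_{\mathrm{out}}=\infty$, and as $\infty$ when $D_{\mathrm{in}}=\infty$ or
$D_{\mathrm{out}}=0$. We also show that
\begin{equation}
\lim_{n\to\infty}\ \sup_{m}\ \varepsilon_{n,m}=0
\qquad\text{whenever }D_{\mathrm{in}}=\infty\text{ or }D_{\mathrm{out}}=0.
\label{eq:unlimited}
\end{equation}
In particular $R=\widetilde{R}=\infty$ in the two cases where the ratio is
undefined. The proofs are in Appendix~\ref{app:asymptotic}.

One bit of asymmetric distinguishability is the qubit box
$(|0\rangle\langle0|,I/2)$, whose relative entropy is one. Taking it as the
target or as the source in Theorem~\ref{thm:main} shows that the asymptotic
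distillable distinguishability and distinguishability cost of a box both equal
its relative entropy. These are the operational forms of Stein's lemma and of
the equipartition property, which are thus consequences of the argument.

\section{Conclusion}

Every finite-dimensional tensor-power box is exponentially close to a nearly
flat box with the same second state. This one fact accounts for the conversion
rate, the exponential strong converse, and the asymptotic reversibility of the
resource theory of asymmetric distinguishability.

The proof does not aim at good constants. The exponents that it yields are
positive, but we do not recover the explicit R\'enyi bounds on the strong
converse exponent that arise in the proof in \cite{WW19}, nor the second-order
coefficients discussed there. It would be interesting to know how much of this
finer information can be read off from a single modified state.

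\appendix

\section{Background}
\label{app:background}

We use two textbook properties of the normalized trace distance
$\frac12\Vert\zeta-\xi\Vert_{1}$ of states. It does not increase under
channels, and it is at least $\Tr[\Pi(\zeta-\xi)]$ for every projection $\Pi$.

We also use a form of the Fuchs--van de Graaf inequality \cite{FG99}. If $X$
and $Y$ have Hilbert--Schmidt norm one and $f:=\Tr[X^{\dag}Y]$ is real, then
\begin{equation}
\tfrac12\left\Vert XX^{\dag}-YY^{\dag}\right\Vert_{1}
\leq\tfrac12\left\Vert X-Y\right\Vert_{2}\left\Vert X+Y\right\Vert_{2}
=\sqrt{1-f^{2}}.
\label{eq:overlap}
\end{equation}
Indeed, $XX^{\dag}-YY^{\dag}$ is the Hermitian part of $(X-Y)(X+Y)^{\dag}$, so
that the inequality is Cauchy--Schwarz. The equality holds because
$\Vert X\pm Y\Vert_{2}^{2}=2\pm2f$.

Finally, consider $n$ independent and identically distributed (i.i.d.)\ real
random variables with values in an interval of length $L>0$. Hoeffding's
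inequality \cite{Hoe63} states that their average differs from their mean by
more than $t>0$ with probability at most $2e^{-2nt^{2}/L^{2}}$. The weak law of
large numbers can replace it if only \eqref{eq:main} is wanted.

\section{One-shot box transformations}
\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
(a) Put $q:=\Tr[\Pi_{\rho}\sigma]$. The hypothesis gives $q\tau\leq\omega$. If
$q=1$, then $\tau=\omega$ because the traces agree, and the constant channel
works. Otherwise $(\omega-q\tau)/(1-q)$ is a state, and the channel
\begin{equation}
\mathcal{N}(\xi):=\Tr[\Pi_{\rho}\xi]\,\tau
+\Tr[(I-\Pi_{\rho})\xi]\,\frac{\omega-q\tau}{1-q}
\end{equation}
maps $\rho$ to $\tau$ and $\sigma$ to $\omega$.

(b) Put $\lambda:=D_{\max}(\rho\Vert\sigma)$. If $\mathcal{N}(\sigma)=\omega$,
then $\mathcal{N}(\rho)\leq2^{\lambda}\omega$ by positivity. Hence
\begin{equation}
\tfrac12\left\Vert \tau-\mathcal{N}(\rho)\right\Vert_{1}
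\geq\Tr[\Pi_{\tau}(\tau-\mathcal{N}(\rho))]
\geq1-2^{\lambda}\Tr[\Pi_{\tau}\omega],
\end{equation}
which is the claimed bound.
\end{proof}

\section{Nearly flat boxes}
\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $a:=-\Tr[\rho\log\rho]$, $b:=a+D$, and $t:=\delta/3$. Let $P$ be the
spectral projection of $\rho^{\otimes n}$ for the interval
$[2^{-n(a+t)},2^{-n(a-t)}]$, and let $Q$ be that of $\sigma^{\otimes n}$ for
$[2^{-n(b+t)},2^{-n(b-t)}]$. Since $P$ commutes with $\rho^{\otimes n}$, both
$P\rho^{\otimes n}$ and $(I-P)\rho^{\otimes n}$ are positive semi-definite.
Define
\begin{equation}
p:=\Tr[QP\rho^{\otimes n}],\qquad
\rho_{n}:=\frac{1}{p}\,QP\rho^{\otimes n}Q .
\end{equation}

\textit{Distance.} We have
\begin{equation}
1-p=\Tr[(I-Q)\rho^{\otimes n}]+\Tr[Q(I-P)\rho^{\otimes n}]
\leq\Tr[(I-Q)\rho^{\otimes n}]+\Tr[(I-P)\rho^{\otimes n}].
\label{eq:union}
\end{equation}
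Measure each copy of $\rho$ in an eigenbasis of $\sigma$ and record minus the
logarithm of the eigenvalue found. If $D<\infty$, the records are bounded
i.i.d.\ variables with mean $-\Tr[\rho\log\sigma]=b$. The first term on the
right of \eqref{eq:union} is the probability that their average differs from
$b$ by more than $t$, and so it decays exponentially. If $D=\infty$, then $Q$
projects onto the kernel of $\sigma^{\otimes n}$, and this term is
$(\Tr[\Pi_{\sigma}\rho])^{n}$ with $\Tr[\Pi_{\sigma}\rho]<1$. The second term
is the first term for the box $(\rho,\rho)$. Thus $p\to1$ exponentially fast,
and $\rho_{n}$ is a state for large $n$. Now apply \eqref{eq:overlap} to
$X=\sqrt{\rho^{\otimes n}}$ and $Y=QPX/\sqrt{p}$, for which
$YY^{\dag}=\rho_{n}$ and $f=\sqrt{p}$. This gives
$\frac12\Vert\rho_{n}-\rho^{\otimes n}\Vert_{1}\leq\sqrt{1-p}$, proving
\eqref{eq:close}.

\textit{Rank.} We have $\Pi_{\rho_{n}}\leq Q$ and
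$\operatorname{rank}\rho_{n}\leq\operatorname{rank}P\leq2^{n(a+t)}$, because
the eigenvalues selected by $P$ sum to at most one. Therefore
\begin{equation}
\Tr[\Pi_{\rho_{n}}\sigma^{\otimes n}]
\leq2^{-n(b-t)}\operatorname{rank}\rho_{n}\leq2^{-n(D-2t)},
\end{equation}
proving \eqref{eq:dmin}.

\textit{Largest eigenvalue.} If $D=\infty$, then \eqref{eq:dmax} is trivial.
Otherwise $P\rho^{\otimes n}\leq2^{-n(a-t)}I$ and
$Q\leq2^{n(b+t)}\sigma^{\otimes n}$ give
\begin{equation}
p\,\rho_{n}\leq2^{-n(a-t)}Q\leq2^{n(D+2t)}\sigma^{\otimes n}.
\end{equation}
Since $p\geq2^{-nt}$ for large $n$, this proves \eqref{eq:dmax}.
\end{proof}

\section{Asymptotic box transformations}
\label{app:asymptotic}

We now prove Theorem~\ref{thm:main}. Let $m/n\to r\in(0,\infty)$. For a
$\delta>0$ chosen below, take states $\rho_{n}$ and $\tau_{m}$ from
Lemma~\ref{lem:flat}, applied to $(\rho,\sigma)$ and $(\tau,\omega)$. Put
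\begin{equation}
\varepsilon_{n,m}^{\prime}:=
\varepsilon((\rho_{n},\sigma^{\otimes n})\to(\tau_{m},\omega^{\otimes m})).
\end{equation}
The second states are unchanged, and so the same channels compete in
$\varepsilon_{n,m}$ and $\varepsilon_{n,m}^{\prime}$. The triangle inequality
and contractivity of the trace distance give
\begin{equation}
|\varepsilon_{n,m}-\varepsilon_{n,m}^{\prime}|
\leq\tfrac12\left\Vert \rho_{n}-\rho^{\otimes n}\right\Vert_{1}
+\tfrac12\left\Vert \tau_{m}-\tau^{\otimes m}\right\Vert_{1}.
\label{eq:stable}
\end{equation}
This is exponentially small in $n$, and so it suffices to consider
$\varepsilon_{n,m}^{\prime}$.

\subsection{Achievability}

If $r<D_{\mathrm{in}}/D_{\mathrm{out}}$, choose $\delta$ with
$r(D_{\mathrm{out}}+\delta)<D_{\mathrm{in}}-\delta$. For large $n$,
\begin{equation}
D_{\max}(\tau_{m}\Vert\omega^{\otimes m})\leq m(D_{\mathrm{out}}+\delta)
\leq n(D_{\mathrm{in}}-\delta)\leq D_{\min}(\rho_{n}\Vert\sigma^{\otimes n}).
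\end{equation}
Hence $\varepsilon_{n,m}^{\prime}=0$ by Lemma~\ref{lem:exact}(a).

\subsection{Strong converse}

If $r>D_{\mathrm{in}}/D_{\mathrm{out}}$, then $D_{\mathrm{in}}<\infty$, and we
choose $\delta$ with $r(D_{\mathrm{out}}-\delta)>D_{\mathrm{in}}+\delta$. For
large $n$, Lemma~\ref{lem:exact}(b) gives
\begin{equation}
1-\varepsilon_{n,m}^{\prime}
\leq2^{n(D_{\mathrm{in}}+\delta)-m(D_{\mathrm{out}}-\delta)},
\end{equation}
which is exponentially small in $n$. The two limits together imply
\eqref{eq:main}, and Theorem~\ref{thm:main} is proved.

\subsection{Arbitrarily many output copies}

It remains to check \eqref{eq:unlimited}. If $D_{\mathrm{out}}=0$, then
$\tau=\omega$ and the constant channel makes no error. If
$D_{\mathrm{in}}=\infty$, then
$D_{\min}(\rho_{n}\Vert\sigma^{\otimes n})=\infty$. By
Lemma~\ref{lem:exact}(a), the box $(\rho_{n},\sigma^{\otimes n})$ converts
exactly into every box. Hence
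$\varepsilon_{n,m}\leq\frac12\Vert\rho_{n}-\rho^{\otimes n}\Vert_{1}
\leq2^{-cn}$ for large $n$ and all $m$.

\section{Boxes on separable Hilbert spaces}
\label{app:infinite}

In infinite dimensions, the numbers $a$ and $b$ of Appendix~\ref{app:flat} can
be infinite although $D$ is finite. The construction survives if the single
pair of intervals is replaced by a randomly shifted grid, a standard device.
See \cite{PW20,FGR22} for hypothesis testing and equipartition theorems in
general von Neumann algebras.

Write $\rho=\sum_{i}r_{i}|e_{i}\rangle\langle e_{i}|$ and
$\sigma=\sum_{j}s_{j}|f_{j}\rangle\langle f_{j}|$ in orthonormal bases.
Following Nussbaum and Szko{\l}a \cite{NS09}, draw $(i,j)$ with probability
$r_{i}|\langle e_{i}|f_{j}\rangle|^{2}$, and put $A:=-\log r_{i}$ and
$B:=-\log s_{j}$. In this setting the relative entropy is defined as
$D(\rho\Vert\sigma)=\mathbb{E}[B-A]$. The negative part of $B-A$ is integrable,
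because $\mathbb{E}[2^{A-B}]\leq1$.

\begin{proposition}
The equality in \eqref{eq:main} holds for boxes on separable Hilbert spaces
with $D(\rho\Vert\sigma)<\infty$ and $0<D(\tau\Vert\omega)<\infty$.
\end{proposition}

\begin{proof}
Appendices~\ref{app:background} and \ref{app:exact} do not depend on the
dimension, and Appendix~\ref{app:asymptotic} yields \eqref{eq:main} as long as
the right side of \eqref{eq:stable} tends to zero. It is thus enough to prove
Lemma~\ref{lem:flat} for $D<\infty$, with \eqref{eq:close} weakened to
$\Vert\rho_{n}-\rho^{\otimes n}\Vert_{1}\to0$.

Put $w:=n\delta/2$. For $u\in[0,w)$ and $k\in\mathbb{Z}$, let $x_{k}:=u+kw$.
Let $P_{k}$ be the spectral projection of $\rho^{\otimes n}$ for
$(2^{-x_{k}-w},2^{-x_{k}}]$, and let $Q_{k}$ be that of
$2^{nD}\sigma^{\otimes n}$ for the same interval. Define
\begin{equation}
p:=\sum_{k}\Tr[Q_{k}P_{k}\rho^{\otimes n}],\qquad
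\rho_{n}:=\frac{1}{p}\sum_{k}Q_{k}P_{k}\rho^{\otimes n}Q_{k}.
\end{equation}
Let $(A_{n},B_{n})$ be a sum of $n$ independent copies of $(A,B)$. Then $p$ is
the probability that $A_{n}$ and $B_{n}-nD$ fall in the same cell
$[x_{k},x_{k+1})$. For uniformly random $u$, two points at distance $d$ fall in
different cells with probability $\min\{1,d/w\}$. For each $n$ we can therefore
fix $u$ so that
\begin{equation}
1-p\leq\mathbb{E}\left[\min\{1,|B_{n}-A_{n}-nD|/w\}\right].
\end{equation}
The right side tends to zero by the weak law of large numbers. Take
$X=\sqrt{\rho^{\otimes n}}$ and $Y=\sum_{k}Q_{k}P_{k}X/\sqrt{p}$, an orthogonal
sum in the Hilbert--Schmidt space. Again $YY^{\dag}=\rho_{n}$ and
$\Tr[X^{\dag}Y]=\sqrt{p}$, so that \eqref{eq:overlap} gives
$\frac12\Vert\rho_{n}-\rho^{\otimes n}\Vert_{1}\leq\sqrt{1-p}\to0$.

Let $\Pi_{k}\leq Q_{k}$ project onto the support of
$Q_{k}P_{k}\rho^{\otimes n}Q_{k}$. The $Q_{k}$ are mutually orthogonal, and so
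$\Pi_{\rho_{n}}=\sum_{k}\Pi_{k}$. The rank and eigenvalue bounds of
Appendix~\ref{app:flat} now hold in each cell:
\begin{align}
\Tr[\Pi_{k}\sigma^{\otimes n}]
&\leq2^{-x_{k}-nD}\operatorname{rank}P_{k}
\leq2^{w-nD}\Tr[P_{k}\rho^{\otimes n}],\\
Q_{k}P_{k}\rho^{\otimes n}Q_{k}
&\leq2^{-x_{k}}Q_{k}\leq2^{nD+w}Q_{k}\sigma^{\otimes n}.
\end{align}
Summing over $k$ gives \eqref{eq:dmin}, and it gives \eqref{eq:dmax} as soon as
$p\geq2^{-w}$.
\end{proof}

\end{document}
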